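# Approximate Separability in High-Dispersion Mixed Membership Mallows Models: The Exact Constant and a Logarithmic Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Mixed Membership Mallows Model (M4), users answer pairwise comparisons by mixing $K$ shared Mallows components with unknown dispersions at most $\phi$. The original guarantee for recovering the reference rankings assumes $\lambda$-approximate separability with $\lambda=O((1-\phi)/K^3)$. We study how large $\lambda$ can be. For $\phi\ge0.9$ and any full-rank prior, polynomially many users with two comparisons each suffice when $\lambda\le(1-\phi)/K$. The constant is exact: for every $\gamma\in(0,1)$, large $K$ and $\gamma\le\phi\le1-A(\gamma)/\log K$, we construct instances with $\lambda=(1+\gamma)(1-\phi)/K$ on which exact recovery takes $\Omega(\exp(K^{1/4}))$ comparisons. The formula stops being valid as $\phi\to1$. If each novel pair has probability bounded below in its own component, a polynomial-time algorithm tolerates $\lambda=c/(K\log K)$ for every $\phi<1$, and this order is optimal uniformly in $\phi$.

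## 1 Introduction

Ding, Ishwar and Saligrama [1] introduced M4 and analyzed it as a topic model whose words are ordered pairs of items. A Mallows component with positive dispersion gives every word positive probability, so the usual separability assumption fails. They instead required each component to have a *novel pair*, whose probability in any other component is at most $\lambda$ times as large. Their main theorem recovers the reference rankings exactly for a small positive $\lambda$. The permitted value [1, Eq. (6)] depends on the prior and on a solid angle, and is $O((1-\phi)/K^3)$.

That condition becomes more demanding as the components become noisier. We show that this dependence on the noise is real, find its exact constant, and locate the point where it ends.

**Theorem 1. (Informal)** *Let $1/K\le1-\phi\le1/10$, and let each novel pair have probability at least $1/4$ in its own component. As $K\to\infty$, the largest $\lambda$ that always permits exact recovery from polynomially many comparisons is*

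$$(1+o(1))\,\frac{1-\phi}{K}\quad\text{if }(1-\phi)\log K\to\infty,\qquad\Theta\Big(\frac1{K\log K}\Big)\quad\text{if }(1-\phi)\log K=O(1).$$

The lower bound is the main construction. It transposes two items in one component and slightly changes that component's dispersion. The other $K-1$ components then absorb both changes, although each must keep a novel pair of its own.

**Related Work:** Two lines of research are closest to ours. Table 1 compares our results with [1].

*Separable Factorization:* Exact separability underlies provable topic modeling [3] and its application to rankings with $\phi=0$ [2]. Robustness to noise has been studied for linear programming methods [4, 5], successive projection [6] and minimum-volume factorization [7], with tightness examples in [4–6]. Those results bound a norm error for general factors. They do not decide when Mallows reference rankings can be recovered exactly. A lower bound for that question needs two factorizations in which every column is a Mallows marginal.

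*Mixtures of Mallows Models:* The guarantees in [8–10] do not need separability, but they use several comparisons from the same sampled ranking. M4 reveals only one comparison from each sampled ranking.

Table 1: Tolerance for approximate separability. Here $p$ is a lower bound on the probability of a novel pair in its own component.

| Result | $\lambda K$ | Restriction | Conclusion |
|---|---|---|---|
| [1] | $O((1-\phi)/K^2)$ | bound depends on the prior | polynomial time |
| Thm. 3(a) | $1-\phi$ | $\phi\ge0.9$ | polynomial samples |
| Thm. 3(b) | $1-\phi$ | novel pairs given | polynomial time |
| Thm. 3(c) | $(1-\phi)-C_0(1-\phi)^2$ | bound nonnegative | polynomial time |
| Thm. 3(d) | $c_0/\log(K/p)$ | none | polynomial time |
| Thm. 2 | $(1+\gamma)(1-\phi)$ | $\gamma\le\phi\le1-A/\log K$, large $K$ | $\Omega(e^{K^{1/4}})$ comparisons needed |

## 2 Mixed Membership Mallows Models

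There are $Q$ items and $W=Q(Q-1)$ ordered pairs. For $w=(i,j)$ write $\bar w=(j,i)$. The position of item $i$ in a ranking $\sigma$ is $\sigma(i)$.

The Mallows law with reference ranking $\sigma$ and dispersion $\phi\in[0,1)$ weights a ranking by $\phi$ raised to its Kendall distance from $\sigma$. Let $\beta(\sigma,\phi)_{(i,j)}$ be the probability that it places $i$ ahead of $j$. The *ranking matrix* $\beta$ has columns $\beta_k=\beta(\sigma_k,\phi_k)$ for $k=1,\dots,K$, where $K\ge2$.

Each of $M$ users independently draws a weight vector $\theta$ from an unknown prior on the simplex. Given $\theta$, the user makes $N\ge2$ independent comparisons. In each, a pair $\{i,j\}$ is drawn from a distribution $\mu$, and the answer is $(i,j)$ with probability $(\beta\theta)_{(i,j)}$.

Let $r>0$ be the least eigenvalue of $\mathbb E\,\theta\theta^\top$, and let $\mu_{\min}>0$ be the least value of $\mu$. Let $\eta$ be the least probability of observing a given ordered pair in one comparison.

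**Definition 1.** A *comparison matrix* is a matrix $b\in[0,1]^{W\times K}$ with $b_{w,k}+b_{\bar w,k}=1$. It is *$\lambda$-separable* if there are rows $w_1,\dots,w_K$, the *novel pairs*, with $b_{w_k,k}>0$ and $b_{w_k,l}\le\lambda b_{w_k,k}$ for all $l\ne k$. The novel pairs have *strength $p$* if $b_{w_k,k}\ge p$ for all $k$.

This is the approximate separability of [1]. Novel pairs of $\beta$ always have strength $\eta$.

**Learning problem** Let $\mathcal M(K,\phi,\lambda,p)$ be the class of instances with all $\phi_k\le\phi$ whose ranking matrix is $\lambda$-separable with strength $p$. The learner knows the class and must output $\sigma_1,\dots,\sigma_K$ up to relabeling.

**The link function** Put $t=\log(1/\phi)$. By Mallows' formula [11], two items at distance $d\ge1$ in the reference ranking are inverted with probability

$$g_t(d)=\frac{d}{e^{td}-1}-\frac{d+1}{e^{t(d+1)}-1}=\int_0^1G(t(d+u))\,du,\qquad G(\xi):=-\frac{d}{d\xi}\,\frac{\xi}{e^\xi-1}.\tag{1}$$

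The integral also defines $g_t(0)$.

**Proposition 1.** *$G$ is decreasing and $G(-\xi)=1-G(\xi)$. The function $f=-G'$ satisfies $0<f\le1/6$. For an absolute constant $c_1>0$,*

$$|\log G(\xi+u)-\log G(\xi)|\le|u|\quad(\xi,u\in\mathbb R),\qquad G(\xi+u)\le e^{-c_1u}G(\xi)\quad(\xi,u\ge0).\tag{2}$$

Since $g_t(1)=\phi/(1+\phi)$, every entry of $\beta$ is at least $q$ or at most $1-q$, where $q:=1/(1+\phi)$. Rounding $\beta_k$ therefore gives $\sigma_k$.

## 3 Overview of the Construction, Key Insights, and Results

### 3.1 Hiding a Transposition

Let $\tilde\sigma$ be $\sigma$ with its first two items exchanged. For dispersions $\tilde\psi<\psi$ close to $\phi$, we construct deterministic rankings $\pi_l$ with

$$\beta(\sigma,\psi)\approx(1-\varepsilon)\,\beta(\tilde\sigma,\tilde\psi)+\sum_{l=1}^{K-1}\omega_l\,\beta(\pi_l,0),\qquad\sum_l\omega_l=\varepsilon\approx1-\phi.\tag{3}$$

A change of prior then conceals the transposition.

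Each $\pi_l$ needs a novel pair, and evaluating (3) at that pair determines $\omega_l$. We use pairs that $\beta(\sigma,\psi)$ inverts with probability $\lambda$. They lie far in the tail of $G$, where increasing $t$ by a factor $1+O(1/\log K)$ removes most of that probability. Hence $\omega_l\approx\lambda$, and about $(1-\phi)/\lambda$ rankings supply the required mass.

### 3.2 What the Span Determines

Second moments reveal the affine span of the columns of $\beta$. Two separable matrices with the same span differ by a change of basis whose negative entries have size at most about $\lambda$. The same holds for the inverse change of basis. We show that the two share one budget of $\lambda$ per coordinate, which yields the constant $1$.

For $\phi$ very close to $1$, the shape of $G$ gives more. An estimate of a column with error $h$ predicts that column's entries on the other novel pairs with error $O(h\lambda\log K)$, when $p$ is constant. Within the span, these entries determine the column with error $O(hK\lambda\log K)$. Repeating the two steps is a contraction once $K\lambda\log K$ is small.

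### 3.3 Lower and Upper Bounds

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $A$ and $K_0$ such that the following holds. Let $K\ge K_0$, $\gamma\le\phi\le1-A/\log K$ and $\lambda=(1+\gamma)(1-\phi)/K$. Then $\mathcal M(K,\phi,\lambda,\phi/3)$ contains two instances on the same $Q\le K^2$ items such that:*

*(a) they have the same novel pairs and different sets of reference rankings;*

*(b) both have uniform $\mu$, $r\ge K^{-2}$ and $\eta\ge K^{-6}$;*

*(c) for all $M,N$, their data distributions are within total variation distance $MN\exp(-K^{1/4})$.*

An estimator that succeeds with probability $2/3$ on both instances thus needs $MN\ge\frac13\exp(K^{1/4})$, even if it is told the novel pairs.

**Theorem 3.** *There are absolute constants $c_0,C_0,C>0$ such that the following holds for $0<\phi<1$. Suppose $N\ge2$ and*

$$M\ge C\,\frac{W^2K^8\log(W/\delta)}{\mu_{\min}^2\,r^2\,p^8(1-\phi)^8}.$$

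*Then the reference rankings of every instance in $\mathcal M(K,\phi,\lambda,p)$ can be recovered with probability at least $1-\delta$ in each of these cases:*

*(a) $\lambda K\le1-\phi$ and $\phi\ge0.9$;*

*(b) $\lambda K\le1-\phi$ and the novel pairs are given;*

*(c) $\lambda K\le(1-\phi)-C_0(1-\phi)^2$;*

*(d) $\lambda K\le c_0/\log(K/p)$.*

*The estimators in (b)–(d) run in polynomial time, using one eigendecomposition and polynomially many linear programs.*

Call a sequence of classes *learnable* if success probability $2/3$ is attainable with $MN$ polynomial in $Q,K,1/\mu_{\min},1/r,1/\eta$. The formal version of Theorem 1 follows.

**Corollary 1.** *Let $\phi=\phi(K)$ satisfy $1/K\le1-\phi\le1/10$, and consider $\mathcal M(K,\phi,\lambda,1/4)$.*

*(i) If $(1-\phi)\log K\to\infty$, the classes are learnable at $\lambda K=1-\phi$. They are not learnable at $\lambda K=(1+\gamma)(1-\phi)$, for any fixed $\gamma>0$.*

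*(ii) Put $m=\max\{1-\phi,1/\log K\}$. For absolute constants $c,C>0$, they are learnable at $\lambda K=cm$ and not at $\lambda K=Cm$.*

*Proof.* The classes grow with $\lambda$ and $\phi$. Learnability follows from Theorem 3(a) and (d). The lower bound in (i) is Theorem 2, where we may assume $\gamma\le1/2$. For (ii), apply Theorem 2 with $\gamma=1/2$ and dispersion bound $\min\{\phi,1-A/\log K\}$. ∎

When the novel pairs are given, Theorems 2 and 3(b) establish the exact constant for every fixed $\phi\in(0,1)$, with $p=\phi/3$. Without them, Theorem 3(c) attains it in polynomial time when $1/\log K\ll1-\phi\ll1$.

**Scope** The estimator in Theorem 3(a) uses exhaustive search. We do not determine the constant for $\phi<0.9$ with unknown novel pairs, or the constant in the logarithmic regime. The lower bound concerns exact recovery and uses unequal dispersions, as [1] allows; $K-1$ of them are zero. Complete proofs follow the references.

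## References

[1] W. Ding, P. Ishwar, V. Saligrama. Learning mixed membership Mallows models from pairwise comparisons. arXiv:1504.00757, 2015. Numbering follows the anonymous version titled *Mixed Membership Mallows Model*.

[2] W. Ding, P. Ishwar, V. Saligrama. A topic modeling approach to ranking. AISTATS, 2015.

[3] S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.

[4] N. Gillis. Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices. arXiv:1211.6687.

[5] N. Gillis, R. Luce. Robust near-separable nonnegative matrix factorization using linear optimization. arXiv:1302.4385.

[6] G. Barbarino, N. Gillis. On the robustness of the successive projection algorithm. arXiv:2411.16195.

[7] G. Barbarino, N. Gillis, S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

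[8] P. Awasthi, A. Blum, O. Sheffet, A. Vijayaraghavan. Learning mixtures of ranking models. NIPS, 2014.

[9] A. Liu, A. Moitra. Efficiently learning mixtures of Mallows models. FOCS, 2018.

[10] C. Mao, Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784.

[11] C. L. Mallows. Non-null ranking models. I. *Biometrika* 44:114–130, 1957.

[12] G. Pólya. Remarks on characteristic functions. Berkeley Symposium on Mathematical Statistics and Probability, 1949.

[13] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. *JMLR* 11, 2010.

# Supplementary Material

## A The Link Function

**Proof of Proposition 1.** Let $\ell(v)=e^v/(1+e^v)^2$ be the logistic density. The substitution $s=1/(1+e^v)$ gives

$$\int_{\mathbb R}\frac{\ell(v)\,dv}{1+e^{\xi-v}}=\int_0^1\frac{(1-s)\,ds}{1-s+se^\xi}=\frac{\xi e^\xi-e^\xi+1}{(e^\xi-1)^2}=G(\xi).$$

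So $G$ is the tail function of the density $f=\ell*\ell$, which is even and positive. We have $f(0)=\int\ell^2=1/6$ and $f''(0)=-\int(\ell')^2<0$. From $|\ell'|<\ell$ we get $|f'|<f$. For $\xi>0$,

$$f'(\xi)=\int_0^\infty\ell'(v)\,[\ell(\xi-v)-\ell(\xi+v)]\,dv<0.$$

Integrating $|f'|<f$ gives $f\le G$, which proves the first part of (2). By the explicit formula, each of $G,f,-f',f''$ is asymptotic to $\xi e^{-\xi}$ as $\xi\to\infty$. Hence $f/G$ has a positive lower bound on $[0,\infty)$, which proves the second part. ∎

For a sequence $a$, write $\Delta a(d)=a(d)-a(d+1)$. With $U_1,U_2,U_3$ independent and uniform on $[0,1]$, equation (1) gives

$$\Delta g_t(d)=t\,\mathbb E f(t(d+U_1+U_2)),\qquad\Delta^2g_t(d)=t^2\,\mathbb E|f'(t(d+U_1+U_2+U_3))|.\tag{4}$$

**Lemma 1.** *There is an absolute $c_2>0$ such that, if $0<\zeta\le c_2\min\{t,1\}$ and $\tilde t=(1+\zeta)t$, then for all $d\ge0$,*

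$$\Delta g_t(d+1)\ge e^{-t}\Delta g_{\tilde t}(d),\qquad\Delta^2g_t(d)\ge e^{-t}\Delta^2g_{\tilde t}(d).$$

*Proof.* Put $\kappa=1+\zeta$. By (4), it suffices to show for $\xi>0$ that

$$e^tf(\xi+t)\ge\kappa f(\kappa\xi),\qquad e^t|f'(\xi)|\ge\kappa^2|f'(\kappa\xi)|.$$

Let $H=-f'/f$. On $[0,\infty)$ it takes values in $[0,1)$ and tends to $1$. The first inequality is equivalent to

$$\int_\xi^{\xi+t}(1-H(u))\,du\ \ge\ \int_\xi^{\kappa\xi}(1-uH(u))\,\frac{du}u.$$

Choose $\xi_0$ with $uH(u)\ge1$ for $u\ge\xi_0$. If $\xi\ge\xi_0$, the right side is nonpositive. If $\xi<\xi_0$, the right side is at most $\zeta$ and the left side is at least $\min\{t,1\}\min_{[0,\xi_0+1]}(1-H)$. So a small $c_2$ suffices.

For the second inequality, $\xi f''(\xi)/f'(\xi)$ is continuous on $(0,\infty)$, tends to $1$ at zero and tends to $-\infty$ at infinity. It is therefore at most some constant $C$. Hence $\kappa^2|f'(\kappa\xi)|\le\kappa^{C+2}|f'(\xi)|$, and $c_2\le1/(C+2)$ suffices. ∎

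## B Proof of Theorem 2

Asymptotics refer to $K\to\infty$ with $\gamma$ fixed, and are uniform in $\phi$.

### B.1 Parameters

Choose $B$ with $e^{-c_1B/2}\le\gamma/4$. Set $A=B/c_2$ and $\zeta=B/\log K$. Then $t_0=\log(1/\phi)$ lies in $[A/\log K,\log(1/\gamma)]$.

Let $D$ be the largest integer with $g_{t_0}(D)\ge\lambda$. By continuity there is $t\ge t_0$ with $g_t(D)=\lambda$. By (1),

$$G(t_0(D+2))<\lambda\le G(tD)\le G(t_0D).$$

Together with (2), this gives, for large $K$,

$$t_0D\ge\tfrac12\log K,\qquad D=O(\log^2K),\qquad t\le(1+2/D)t_0=(1+o(1))t_0.$$

Put $\tilde t=(1+\zeta)t$, so that Lemma 1 applies. Put $\psi=e^{-t}$ and $\tilde\psi=e^{-\tilde t}$, and define $\varepsilon$ by

$$1-\varepsilon=\psi\,\frac{1+\tilde\psi}{1+\psi}\le\psi.$$

Since $\psi t\le1-\psi$, we have $0\le\varepsilon-(1-\psi)\le\psi-\tilde\psi\le\zeta(1-\psi)$. Hence $\varepsilon=(1+o(1))(1-\phi)$ and $\psi t\le\varepsilon$.

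Write

$$g=g_t,\qquad\tilde g=(1-\varepsilon)g_{\tilde t},\qquad X=g-\tilde g.$$

By Lemma 1, $X$ is convex. It tends to zero, so it is nonincreasing. Also $\varepsilon g\le X\le g$. By (2), $g(d+1)\ge\psi g(d)$ and $\tilde g(D)\le e^{-c_1\zeta tD}\lambda\le\gamma\lambda/4$. With $J=\lceil1/(\varepsilon\psi)\rceil=O(\log K)$, we obtain

$$(1-\gamma/4)\lambda\le X(D)\le\lambda,\qquad X(d)\le J\,X(d+1).\tag{5}$$

Let $\sigma$ be the order $1,2,3,\dots$ and let $\tilde\sigma$ be $2,1,3,\dots$. For $i<j$, let $y(i,j)$ be the entry of $\beta(\sigma,\psi)-(1-\varepsilon)\beta(\tilde\sigma,\tilde\psi)$ in row $(j,i)$. The choice of $\varepsilon$ gives $y(1,2)=0$. For $j\ge3$,

$$y(1,j)=g(j-1)-\tilde g(j-2),\quad y(2,j)=g(j-2)-\tilde g(j-1),\quad y(i,j)=X(j-i)\ \ (i\ge3).$$

### B.2 Decomposition into Blocks

A *block* is an interval of items together with an ordering of that interval. Blocks on disjoint intervals can be applied to $\sigma$ simultaneously. The resulting ranking inverts exactly the pairs inverted by one of the blocks.

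For now take the items to be all positive integers, and consider these blocks.

| Ordering | Range | Mass |
|---|---|---|
| $v,v-1,\dots,u$ | $3\le u<v$ | $\Delta^2X(v-u)$ |
| $v,v-1,\dots,3,1,2$ | $v\ge3$ | $\Delta g(v-1)-\Delta\tilde g(v-2)$ |
| $1,v,v-1,\dots,3,2$ | $v\ge3$ | $\Delta^2g(v-2)$ |
| $1,3,4,\dots,v,2$ | $v\ge3$ | $\Delta^2\tilde g(v-2)$ |

The first type uses the classical representation of a convex sequence as a mixture of triangles, as in Pólya's criterion [12]. All masses are nonnegative by (4) and Lemma 1.

**Lemma 2.** *The blocks that invert a pair $i<j$ have total mass $y(i,j)$. For large $K$, the blocks that contain any given item have total mass at most $0.7\varepsilon$.*

*Proof.* No block inverts $\{1,2\}$. Fix $j\ge3$. Over $v\ge j$, the last three types have total masses $y(1,j)$, $\Delta g(j-2)$ and $\Delta\tilde g(j-2)$, respectively.

The pair $\{1,j\}$ is inverted only by the second type. The pair $\{2,j\}$ is inverted by each of the last three types, whose totals sum to $y(2,j)$. For $3\le i<j$, the second and third types contribute $X(j-2)$. The first type contributes

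$$\sum_{u=3}^i\sum_{v\ge j}\Delta^2X(v-u)=X(j-i)-X(j-2).$$

This proves the first claim.

Taking $i=j$ in the same sum bounds the total mass containing $j$ by $X(0)+\Delta\tilde g(j-2)$. From $g(0)\le1/2$ and $f\le1/6$,

$$X(0)\le\frac\varepsilon2+\frac{\psi\zeta t}{12},\qquad\Delta\tilde g(j-2)\le\frac{\psi\tilde t}6.$$

The sum is at most $(2/3+\zeta/4)\varepsilon$. Finally, every block containing item $1$ or $2$ also contains item $3$. ∎

Set $L=\lceil K^{0.3}\rceil>D$ and $Q=4LK$. Keep the blocks of the first type with $v-u\le L$ and $u\le Q$, and those of the other types with $v\le L+2$. Each item lies in at most $2L^2$ kept blocks. The discarded blocks containing a given item of $\{1,\dots,Q\}$ have mass at most

$$\sum_{d>L}(d+1)\Delta^2X(d)+2g(L)=(L+2)\Delta X(L+1)+X(L+2)+2g(L)=O(Lg(L)).$$

So the kept blocks reproduce $y$ on $\{1,\dots,Q\}$ with error $O(Lg(L))$. All rankings built below are finally restricted to these $Q$ items.

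### B.3 Weights and Novel Pairs

We build $K-1$ rankings, called *helpers*. A helper of *level* $d\in\{D,\dots,L\}$ has weight $X(d)$.

Start with $3L^2J$ helpers at each level $d>D$. These number $o(K)$, so their total weight is $o(K\lambda)=o(\varepsilon)$. Then, for $d=D,\dots,L$ in turn, add as many helpers of level $d$ as possible without letting the total weight exceed $\varepsilon$. By (5), at most $J$ are added at each level above $D$.

The total weight is now within $X(L)$ of $\varepsilon$, and level $D$ carries weight $(1-o(1))\varepsilon$. The number of helpers so far is at most

$$\frac\varepsilon{X(D)}+o(K)\le\frac{(1+o(1))K}{(1+\gamma)(1-\gamma/4)}\le K-3.$$

Add helpers of weight zero until there are $K-1$. At least two are added.

Give helper $l\in\{1,\dots,K-1\}$ the interval $I_l=[i_l,j_l]$, where $i_l=4Ll$. The difference $j_l-i_l$ is its level, or $2L$ if its weight is zero. Put $I_0=[i_0,j_0]=[1,2]$. Call the $K$ pairs $\{i_l,j_l\}$ *designated*.

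A kept block meets at most one $I_l$ with $l\ge1$. It inverts $\{i_l,j_l\}$ exactly when it is of the first type and contains $I_l$. This cannot happen if helper $l$ has weight zero.

In each block that contains some $I_l$ with $l\ge1$, put the items of $I_l$ back in increasing order, leaving the other items in place. This removes exactly the inversions inside $I_l$. The affected blocks have total mass $X(j_l-i_l)-O(Lg(L))$, while helper $l$ has weight $X(j_l-i_l)$. We restore the removed inversions by letting each positive-weight helper reverse its own interval.

These private reversals and the modified blocks reproduce $y$ with error $O(Lg(L))$. No modified block inverts a designated pair.

### B.4 Packing the Blocks into Rankings

Process the modified blocks in order of left endpoint, as in greedy coloring of an interval graph. Let the current block have left endpoint $u$. Call a positive-weight helper *free* if its private interval misses this block and it has received no earlier block containing $u$. Every earlier block that meets the current one contains $u$. Thus a free helper can receive the current block without overlap.

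Expand the mass of the block greedily in the denominations $X(D),\dots,X(L)$, leaving a remainder below $X(L)$. Give the block to the corresponding number of free helpers at each level. There are enough of them:

- At most one helper is excluded by its private interval.
- At a level above $D$, each of the at most $2L^2$ blocks containing $u$ needs at most $J$ helpers, by (5). There are at least $3L^2J$.
- At level $D$, those blocks together need weight at most $0.7\varepsilon$, by Lemma 2. After the exclusion, the supply is still $(1-o(1))\varepsilon$.

For a positive-weight helper, let $\pi_l$ be $\sigma$ with its private reversal and all its assigned blocks applied.

For a zero-weight helper $l$, start from $Q,Q-1,\dots,1$ and apply one of two rules to every $m\in\{0,\dots,K-1\}\setminus\{l\}$. The first rule moves $i_m$ to just ahead of $j_m$. The second moves $j_m$ to just behind $i_m$. Use each rule for at least one helper. The first leaves uninverted only pairs $\{i_m,v\}$ with $v\in I_m$, and the second only pairs $\{u,j_m\}$ with $u\in I_m$. So every non-designated pair is inverted by some helper.

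Every $\pi_l$ now inverts its own designated pair and no other. The weighted inversions of the helpers match $y$ with error $O(L^2g(L))$. Rescale the weights to numbers $\omega_l$ summing to $\varepsilon$; this changes each weighted sum by at most $X(L)$. Both sides of (3) now sum to $1$ over rows $w$ and $\bar w$. Hence (3) holds in every row with error

$$O(L^2g(L))=O(L^2e^{-c_1tL})\le\exp(-K^{1/4}).\tag{6}$$

### B.5 The Two Instances

Index the components by $0,\dots,K-1$. Both instances have the components $(\pi_l,0)$ for $l\ge1$. Component $0$ is $(\sigma,\psi)$ in the first and $(\tilde\sigma,\tilde\psi)$ in the second. Call the ranking matrices $\beta$ and $\tilde\beta$.

*Part (a).* For $l\ge1$, row $(j_l,i_l)$ equals $1$ in column $l$, vanishes in the other helper columns, and is at most $g(D)=\lambda$ in column $0$. Row $(2,1)$ vanishes in all helper columns and is at least $\psi/(1+\psi)\ge\phi/3$ in column $0$. So both instances belong to the class and have the same novel pairs. Only the second has a reference ranking with $2$ ahead of $1$.

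*Part (b).* Take $\mu$ uniform. In the first instance, let $\theta$ be a uniformly random vertex of the simplex. In the second, use $T\theta$, where

$$Te_0=(1-\varepsilon)e_0+\sum_l\omega_le_l,\qquad Te_l=e_l\quad(l\ge1).$$

The second moment matrices are $I/K$ and $TT^\top/K$. Since $\|T^{-1}\|_2\le3/(1-\varepsilon)=O(1)$, both have $r=\Omega(1/K)$. Every component has mean weight $\Omega(1/K)$, and every row of either ranking matrix has an entry at least $\phi/3$. Hence $\eta=\Omega(1/(KQ^2))\ge K^{-6}$.

*Part (c).* By (6), $\|\beta\theta-\tilde\beta T\theta\|_\infty\le\exp(-K^{1/4})$. Couple the experiments using the same $\theta$ and the same item pairs. Each answer can then be coupled to differ with probability at most $\exp(-K^{1/4})$. A union bound finishes the proof. ∎

## C Geometry of the Span

Let $b$ be a $\lambda$-separable comparison matrix with $\lambda(K-1)<1$. Its novel rows form a strictly diagonally dominant matrix, so its columns $b_1,\dots,b_K$ are linearly independent. Let $\mathcal A$ be their affine span, and put

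$$\alpha=\lambda K,\quad P=\mathcal A\cap[0,1]^W,\quad m_w=\max_{x\in P}x_w,\quad F_w=\{x\in P:\ x_w\ge(1-\alpha+\lambda)m_w\}.$$

These objects depend on $b$ only through $\mathcal A$. Each $x\in P$ equals $bs$ for a unique $s$ with $\sum_ls_l=1$. Write $\nu=\sum_ls_l^-$ for its negative mass, so that its positive mass is $1+\nu$.

**Lemma 3.** *Let $\alpha\le1/9$ and $x=bs\in P$.*

*(a) We have $s_l\ge-\lambda(1+\nu)$ for all $l$, and $1+\nu\le1/(1-\alpha+\lambda)$.*

*(b) Every $F_w$ contains a column of $b$.*

*(c) If $x\in F_{w_k}$, then $s_k\ge1-\alpha$ and $\sum_{l\ne k}|s_l|\le13\alpha/4$.*

*Proof.* The inequality $x_{w_l}\ge0$ gives $s_l\ge-\lambda\sum_js_j^+$. At most $K-1$ coordinates are negative, so $\nu\le(\alpha-\lambda)(1+\nu)$. This proves (a). Part (b) follows from (a) and $x_w\le(1+\nu)\max_lb_{w,l}$.

For (c), we have

$$s_k+\lambda(1+\nu-s_k^+)\ge x_{w_k}/b_{w_k,k}\ge1-\alpha+\lambda.$$

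Since $\nu\le9\alpha/8\le1/8$, this forces $s_k>0$. It then gives $(1-\lambda)s_k\ge1-\alpha-\lambda\nu\ge(1-\lambda)(1-\alpha)$. Finally, $\sum_{l\ne k}|s_l|=1+2\nu-s_k\le13\alpha/4$. ∎

Say that two comparison matrices *$\phi$-conflict* if, at some position, one has an entry at least $q=1/(1+\phi)$ and the other has an entry at most $1-q$.

**Lemma 4.** *Let $b,b'$ be $\lambda$-separable comparison matrices with the same affine span. Suppose $\lambda K\le1/9$ and $\lambda\big(K-\frac\phi{1+\phi}\big)<1-\phi$. Then, after a permutation of columns, they do not $\phi$-conflict.*

*Proof.* Write $b'=bT$ and $b=b'U$, so $U=T^{-1}$.

*Matching the columns.* By Lemma 3(b) for $b'$, each set $F_{w_k}$ contains a column of $b'$. By Lemma 3(c) for $b$, these columns are distinct. Relabel them so that $T_{kk}\in[8/9,9/8]$ and the off-diagonal entries of each column of $T$ have absolute sum at most $13/36$.

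By symmetry, $U$ has the same form up to a permutation. That permutation is the identity: a dominant entry $U_{jk}$ with $j\ne k$ would give $0=(TU)_{jk}\ge(8/9)^2-(13/36)^2>0$.

*The shared budget.* Let $m$ be the largest absolute off-diagonal entry of $T$ and $U$. From $TU=I$,

$$|T_{ll}U_{lk}+U_{kk}T_{lk}|\le\tfrac{13}{36}m\quad(l\ne k),\qquad T_{kk}U_{kk}\ge1-\tfrac{13}{36}m.\tag{7}$$

All entries are at least $-9\lambda/8$, by Lemma 3(a). So if $m>9\lambda/8$, it is attained by a positive entry, and (7) gives $\frac89m\le(\frac98)^2\lambda+\frac{13}{36}m$. In every case $m\le2.4\lambda$, and therefore $\frac{13}{36}m\le\frac89\lambda$.

Now (7) shows that $T_{kk}U_{kk}\ge1-\lambda$. It also shows that $|T_{lk}|+|U_{lk}|\le\lambda$ whenever both entries are negative.

Fix $k$, and let $\nu,\nu'$ be the negative masses of column $k$ of $T$ and $U$. For each $l\ne k$,

$$\frac{T_{lk}^-}{1+\nu}+\frac{U_{lk}^-}{1+\nu'}\le\lambda.$$

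We have just proved this when both entries are negative, and otherwise it is Lemma 3(a). Put $a=\nu/(1+\nu)$ and $a'=\nu'/(1+\nu')$. Summing over $l$ gives $a+a'\le\lambda(K-1)$.

*Excluding a conflict.* Suppose there is a conflict in column $k$. Replacing $w$ by $\bar w$ if necessary, $b_{w,k}\ge q$ and $b'_{w,k}\le1-q$. Then $1-q\ge qT_{kk}-\nu$, which says $T_{kk}\le(\phi+a)/(1-a)$. Row $\bar w$ likewise gives $U_{kk}\le(\phi+a')/(1-a')$. Therefore

$$(\phi+a)(\phi+a')\ge(1-a)(1-a')-\lambda.$$

This simplifies to $a+a'+\lambda/(1+\phi)\ge1-\phi$, contradicting the hypothesis. ∎

**Lemma 5.** *Let $b,b'$ be $\lambda$-separable comparison matrices with the same affine span and the same novel pairs $w_1,\dots,w_K$. If $\lambda(K-1)<1-\phi$, they do not $\phi$-conflict.*

*Proof.* Let $E_{lk}=b_{w_l,k}/b_{w_l,l}$ for $l\ne k$, and $E_{ll}=0$. The map $y\mapsto\mathbf1-E^\top y$ is a contraction of $[0,1]^K$ into $(0,1]^K$. Let $y$ be its fixed point. The functionals $\chi_l(x)=y_lx_{w_l}/b_{w_l,l}$ sum to $1$ on $\mathcal A$, and they form a basis of the dual of the column space.

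For either matrix, let $N_{lj}$ be the value of $\chi_l$ on column $j$. The columns of $N$ sum to $1$, and $0\le N_{lj}\le\lambda N_{ll}$ for $j\ne l$.

Fix a position $(w,k)$ and write $x_w=\sum_lz_l\chi_l(x)$. Define

$$u=\max\ \lambda\sum_lN_{ll}(z_l-z_k)^+,\qquad v=\max\ \lambda\sum_lN_{ll}(z_k-z_l)^+,$$

where each maximum is over the two matrices. Put $Y=z_k+u$ and $Z=1-z_k+v$.

Entry $(w,j)$ of either matrix equals $z_k+\sum_lN_{lj}(z_l-z_k)$. For $j=k$ it therefore lies in $[1-Z,Y]$. If $z_j>z_k$, the fact that this entry is at most $1$ gives $N_{jj}(z_j-z_k)\le Z$. If $z_j<z_k$, its nonnegativity gives $N_{jj}(z_k-z_j)\le Y$.

Let $\alpha_+$ and $\alpha_-$ be $\lambda$ times the numbers of indices of these two kinds. Then

$$Y+Z-1=u+v\le\alpha_+Z+\alpha_-Y.$$

A conflict at $(w,k)$ forces $Y,Z\ge q$, and hence $q(2-\alpha_+-\alpha_-)\le1$. This gives $\lambda(K-1)\ge\alpha_++\alpha_-\ge1-\phi$, a contradiction. ∎

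**Lemma 6.** *If $\alpha\le1/100$, then from $\mathcal A$ and $\lambda$ one can compute in polynomial time points $x^1,\dots,x^K\in P$ such that, after relabeling, $|x^k_w-b_{w,k}|\le7\alpha m_w$ for all $w,k$.*

*Proof.* Ignore rows with $m_w=0$, and use the distance $\max_w|x_w-x'_w|/m_w$. Compute the diameter of each $F_w$ by optimizing each coordinate over it. Pick one point from every $F_w$ of diameter at most $7\alpha$.

By Lemma 3(b), each chosen point is within $7\alpha$ of a column. Since $x-b_k=\sum_{l\ne k}s_l(b_l-b_k)$, Lemma 3(c) puts $F_{w_k}$ within $13\alpha/4$ of $b_k$. So every column is represented.

Distinct columns are at distance at least $(1-\lambda)(1-\alpha)$, as their novel rows show. Thus two chosen points are within $1/2$ of each other exactly when they approximate the same column. Keep one point from each group. ∎

**Lemma 7.** *Let the columns of $\beta$ be linearly independent and let $0<\rho<1$. From $O(W^2\log(W/\delta)/(\mu_{\min}^2r^2\rho^4))$ users one can compute an affine space $\mathcal A$ of dimension $K-1$ with the following property. With probability at least $1-\delta$, it contains the columns of a comparison matrix $b$ with $\max_{w,k}|b_{w,k}-\beta_{w,k}|\le\rho$.*

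*Proof.* Work in the $n=W/2$ coordinates $(i,j)$ with $i<j$, and obtain the others by complementation. Let $\bar\beta$ and $\Sigma$ be the mean and covariance of $\beta\theta$.

Group the users by the item pairs in their first two comparisons. Within a group, the answers give unbiased Bernoulli estimates of the corresponding first and second moments. By the Chernoff and Hoeffding bounds, $O(\mu_{\min}^{-2}\tau^{-2}\log(W/\delta))$ users give estimates $\hat\beta$ and $\hat\Sigma$ with entrywise error at most $\tau$. We may take $\hat\Sigma$ symmetric.

Let $V$ be spanned by the top $K-1$ eigenvectors of $\hat\Sigma$. Since $\Sigma$ has rank at most $K-1$, Weyl's inequality gives, for every unit vector $u\perp V$,

$$2n\tau\ge u^\top\Sigma u=\mathbb E\Big(\sum_k\theta_k\,u^\top(\beta_k-\bar\beta)\Big)^2\ge r\sum_k\big(u^\top(\beta_k-\bar\beta)\big)^2.$$

Take $\tau$ to be a small multiple of $r\rho^2/W$. Then every $\beta_k$ is within $\rho/2$ of $\hat\beta+V$.

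Apply $x\mapsto(x+\frac\rho2\mathbf1)/(1+\rho)$ to this space, and call the image $\mathcal A$. The images of the points nearest to the $\beta_k$ have entries in $[0,1]$, satisfy complementation, and are entrywise within $\rho$ of the $\beta_k$. ∎

## D Proof of Theorem 3

In each case we may increase $\lambda$ to the stated bound. Apply Lemma 7 with $\rho=c\,(p(1-\phi)/K)^2$, where $c$ is a small absolute constant chosen after $c_0$. This gives the stated sample size. Put

$$\hat\lambda=\lambda+4\rho/p,\qquad\hat\phi=\phi+8\rho,\qquad\hat q=1/(1+\hat\phi),\qquad\alpha=\hat\lambda K.$$

The matrix $b$ is $\hat\lambda$-separable with the same novel pairs as $\beta$, now of strength $p/2$. Its columns are independent, so their affine span is $\mathcal A$. Also $b_{w,k}\ge\hat q$ whenever $\sigma_k$ agrees with $w$. We use Section C with $\hat\lambda,\hat\phi$ in place of $\lambda,\phi$.

In cases (a) and (b), the choice of $\rho$ ensures

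$$\hat\lambda(K-0.4)<1-\hat\phi.\tag{8}$$

### D.1 Cases (a) and (b)

For (a), enumerate all choices of $K$ rankings and $K$ rows. For each choice, test by linear programming whether some matrix $b'$ with columns in $P$ satisfies two conditions:

- The chosen rows are $\hat\lambda$-novel with strength $p/2$.
- We have $b'_{w,k}\ge\hat q$ whenever the $k$-th chosen ranking agrees with $w$.

The true choice is feasible, with $b'=b$. Any feasible $b'$ has independent columns, so its affine span is $\mathcal A$. We have $\alpha\le1/9$ and $\hat\phi/(1+\hat\phi)>0.4$. By (8) and Lemma 4, every feasible choice therefore has the true rankings.

For (b), fix the given novel pairs. For each position $(w,k)$, test the first condition together with the single inequality $b'_{w,k}\ge\hat q$. If $\sigma_k$ agrees with $w$, then $b$ is feasible. Otherwise $b_{w,k}\le1-\hat q$, and (8) and Lemma 5 show infeasibility. ∎

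### D.2 Case (c)

The case is empty unless $1-\phi\le1/C_0$. For large $C_0$, we therefore have

$$\alpha\le(1-\phi)-(C_0-1)(1-\phi)^2\le1/100.$$

The implicit constants below do not depend on $C_0$.

Compute the points of Lemma 6 and fix $k$. Choose a row $a$ with $m_a>0$ and $x^l_a\le8\alpha m_a$ for all $l\ne k$; the row $w_k$ qualifies. Then $b_{a,l}\le15\alpha m_a$ for $l\ne k$, so Lemma 3(b) gives $b_k\in F_a$.

For $x=bs\in F_a$, we have $(1-\alpha)m_a\le s_kb_{a,k}+15\alpha(1+\nu)m_a$. Hence $s_k\ge1-O(\alpha)$ and $\sum_{l\ne k}|s_l|=1+2\nu-s_k=O(\alpha)$. It follows that

$$x_a/b_{a,k}=s_k+O(\alpha^2).\tag{9}$$

For each row $w$, compute

$$n_w=\hat\lambda\sum_lx^l_w,\qquad\Gamma_w=\min_{x\in F_a}\frac{x_w+n_w}{x_a}.$$

The minimum is a linear-fractional program, which reduces to a linear program. Minimum ratios play a similar role in mixture proportion estimation [13]. Note that $n_w+n_{\bar w}=\alpha$.

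By Lemmas 3(a) and 6, $x_w\ge s_kb_{w,k}-n_w-O(\alpha^2)$. Combining this with (9), and also evaluating the ratio at $x=b_k$, gives

$$b_{w,k}-O(\alpha^2)\le b_{a,k}\Gamma_w\le b_{w,k}+n_w.$$

Suppose $\sigma_k$ agrees with $w$. Then $b_{a,k}\Gamma_w\ge\hat q-O(\alpha^2)$ and $b_{a,k}\Gamma_{\bar w}\le1-\hat q+n_{\bar w}$. Since $\hat q=1/2+O(1-\phi)$,

$$\log\frac{\hat q-O(\alpha^2)}{1-\hat q+n_{\bar w}}+n_{\bar w}-n_w\ \ge\ (1-\phi)-\alpha-O((1-\phi)^2)>0$$

for large $C_0$. Thus $\Gamma_we^{-n_w}>\Gamma_{\bar w}e^{-n_{\bar w}}$. Comparing these two numbers orients every pair as in $\sigma_k$. ∎

### D.3 Case (d)

Here $\hat\lambda\le2\lambda$. Put $\Lambda=\log(1/(\lambda p))$. Then $\lambda K\Lambda=O(c_0\log(1/c_0))$, which we can make as small as we wish.

Fix $k$. We maintain a point $x$ and a number $h$ with $\|x-\beta_k\|_\infty\le h$. By Lemma 6 we can start from $x=x^k$ and $h=8\alpha$. Thus $h$ and $h\Lambda$ stay below any required absolute constant.

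If $|x_w-1/2|>h$ for all $w$, rounding $x$ gives $\sigma_k$ and we stop. Otherwise some entry of $\beta_k$ is within $2h$ of $1/2$. In that case

$$1-\phi\le1-\phi_k\le8h,\qquad t:=\log(1/\phi_k)\le9h.\tag{10}$$

We show how to halve $h$ when (10) holds. The procedure then stops within $O(\log(2/(1-\phi)))$ rounds.

**Step 1: fit scores.** Put $u_i=t\sigma_k(i)$ and $\xi_w=G^{-1}(\beta_{w,k})$. By (1), $|\xi_{(i,j)}-(u_i-u_j)|\le t$. Find $\hat u\in\mathbb R^Q$ satisfying the linear constraints

$$|\hat u_i-\hat u_j-G^{-1}(x_{(i,j)})|\le C_1h\qquad\text{whenever }G(2)\le x_{(i,j)}\le G(-2).$$

The function $G^{-1}$ is Lipschitz on $[G(3),G(-3)]$, so $u$ is feasible for a suitable absolute constant $C_1$.

Every pair with $|u_i-u_j|\le1$ is constrained. On such a pair, $\hat u_i-\hat u_j$ is within $2C_1h$ of $u_i-u_j$. The true scores have spacing $t\le1/2$, so any two items are joined by a chain of at most $2|u_i-u_j|+1$ such pairs. Summing along the chain, $\hat\xi_{(i,j)}:=\hat u_i-\hat u_j$ satisfies

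$$|\hat\xi_w-\xi_w|\le C_2h(1+|\xi_w|).$$

Let $S_w$ be the interval with center $\hat\xi_w$ and radius $2C_2h(1+|\hat\xi_w|)$. Since $C_2h\le1/2$, it contains $\xi_w$ and has length at most $z_w:=8C_2h(1+|\xi_w|)$.

**Step 2: return to the span.** Find $x'\in P$ such that each $x'_w$ is within $\rho$ of the interval $G(S_w)$. This is a linear program, and $b_k$ is feasible.

Consider $w=w_l$ with $l\ne k$; the algorithm need not know these rows. Define $\xi^*$ by $G(\xi^*)=\lambda\beta_{w,l}$. Separability gives $\xi_w\ge\xi^*\ge0$, and (2) gives $\xi^*\le\Lambda/c_1$. By (2) again, every value of $G$ on $S_w$ differs from $\beta_{w,k}$ by at most

$$z_we^{z_w}G(\xi_w)\le z_we^{z_w}e^{-c_1(\xi_w-\xi^*)}\lambda\beta_{w,l}=O(h\Lambda\lambda\beta_{w,l}).$$

The last bound is uniform in $\xi_w\ge\xi^*$, because $8C_2h\le c_1/2$ and $h\Lambda\le1$. Consequently

$$\frac{|x'_{w_l}-b_{w_l,k}|}{b_{w_l,l}}\le\tau:=C_3h\Lambda\lambda+4\rho/p\qquad(l\ne k).$$

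Write $x'-b_k=bs$ with $\sum_ls_l=0$. The last display gives $|s_l|\le\tau+\hat\lambda\|s\|_1$ for $l\ne k$. Hence

$$\|s\|_1\le2\sum_{l\ne k}|s_l|\le2K\tau+2\alpha\|s\|_1,$$

and so $\|s\|_1\le3K\tau$. Therefore

$$\|x'-\beta_k\|_\infty\le3C_3h\,\lambda K\Lambda+13K\rho/p.$$

The first term is at most $h/4$ when $c_0$ is small. By (10), the second is at most $h/4$ when $c$ is small. Replace $(x,h)$ by $(x',h/2)$ and repeat. ∎
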